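# Sample complexity of individual sparse Legendre expansions under uniform sampling: a majority law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of uniform samples needed by $\ell_1$ minimization depends on the support $S$ of a univariate Legendre expansion, up to a margin in one density threshold. Let $E_\tau(S)$ be the largest sum of squared lengths of disjoint progressions of step two in which $S$ has density at least $\tau$. For any $N$ admissible degrees and any fixed $0<\varepsilon\le 1/4$,
$$m\gtrsim E_{1/2-\varepsilon}(S)\log N$$
samples recover a given expansion on $S$ with high probability. Conversely, if the degrees are consecutive and $|S|\ge\log N$, some sign pattern on $S$ requires
$$m\gtrsim \min\{E_{1/2+\varepsilon}(S)\log N,\ \sqrt N\}.$$
The constants depend only on $\varepsilon$. Applied separately to the positive and the negative coefficients, the same law describes each single expansion up to one logarithm. In particular, typical sparse supports need only $O(|S|\log N)$ uniform samples, and the quadratic rate of Tran and Webster arises only from long progressions that are about half full or more. In fixed dimension, and under analogous restrictions, we obtain matching bounds for lower sets and for separated clusters.

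## 1. Introduction

Compressed sensing is a standard tool for approximating a function from few evaluations. Let $\{\Psi_j\}_{j\in\mathcal J}$ be a real orthonormal system on a probability space $(\mathcal U,\varrho)$, with $N=|\mathcal J|\ge2$, and write $\psi_z=\sum_jz_j\Psi_j$. Draw $y_1,\dots,y_m$ independently from $\varrho$ and put $A=(\Psi_j(y_i)/\sqrt m)_{i,j}$. We say that $c\neq0$ is *recovered* if it is the unique solution of
$$\min\|z\|_1\quad\text{subject to}\quad Az=Ac. \tag{1.1}$$
Additional samples never destroy recovery. Let $m^*(c)$ be the least $m$ for which $c$ is recovered with probability at least $1/2$. Let $m^*(S)$ be the maximum of $m^*(c)$ over vectors with support $S$, and write $s=|S|$.

For a system bounded by $\Theta$, about $\Theta^2s\log N$ samples suffice [7, 10]. This says nothing for Legendre polynomials and the uniform measure, where $\Theta^2\ge2N-1$. One may sample from the Chebyshev measure instead [14], or favor low degrees through weights [1, 8, 15]. Tran and Webster [19] showed that neither change is indispensable. Using a pointwise envelope of the Legendre polynomials, they proved that $m\gtrsim s^2\log^2s\,\log^2N$ uniform samples recover all $s$-sparse expansions, whatever their degrees.

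Their experiments suggest that more is true. With 200 consecutive degrees and 100 samples, they recover random expansions of 15 terms, although $15^2>100$. They name nonuniform recovery as a next step. The support-dependent conditions in [1, 2] do not settle this, because for uniform Legendre sampling they require at least $\sum_{n\in S}(2n+1)$ samples, which is of order $sN$ or more for a typical support. Moreover, as pointed out in [2], the signal-by-signal converse known for Gaussian matrices [3] has lacked a counterpart for structured sampling.

In this paper we identify the feature of $S$ that governs $m^*(S)$. Call a finite progression of step two a *block*. Let $E_\tau(S)$ be the maximum of $\sum|I|^2$ over families of disjoint blocks $I$ with $|I\cap S|\ge\tau|I|$. If $\mathcal J$ consists of consecutive integers, $s\ge\log N$ and $0<\varepsilon\le1/4$, we prove that
$$C_\varepsilon^{-1}\min\{E_{1/2+\varepsilon}(S)\log N,\sqrt N\}\ \le\ m^*(S)\ \le\ C_\varepsilon E_{1/2-\varepsilon}(S)\log N. \tag{1.2}$$
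The upper bound holds for all $\mathcal J$ and all $s$. In the range $\log N\le s\le N^{1/5}$, where the term $\sqrt N$ can be dropped, our results show the following.

1. For most supports, $m^*(S)\asymp s\log N$. This is the order guaranteed by Chebyshev sampling with preconditioning.
2. For well separated runs of consecutive degrees with lengths $k_1,\dots,k_r$, one has $m^*(S)\asymp\sum k_i^2\log N$. Thus every exponent of $s$ between one and two occurs.
3. The critical density is exactly $1/2$. A random subset of an interval with fixed density below $1/2$ typically costs $s\log N$. Every subset with fixed density above $1/2$ costs $s^2\log N$.
4. For a single vector, what counts is a majority of coefficients *of the same sign*.

The reason is that uniform samples are scarce near $\pm1$ in the variable $\arccos y$. A polynomial concentrated there has coefficients that vary slowly along the even degrees and along the odd degrees. Such a sequence can put most of its $\ell_1$ mass on $S$ only if $S$ is locally in the majority. This is the mechanism of Logan's phenomenon for band-limited functions [9].

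For the upper bound we build a dual certificate from pieces that vanish at $\pm1$, and we sample it by a version of the golfing scheme [7, 12]. For the lower bound we turn a slowly varying sequence into an exact null vector.

Section 2 gives criteria for recovery and failure that hold for any system with an envelope. Sections 3 and 4 treat univariate and multivariate Legendre systems. Section 5 contains examples, and Section 6 concluding remarks. Throughout, $C$ is a positive constant that may change from line to line and depends only on its subscripts, and $\|\cdot\|$ is the norm of $L^2(\varrho)$.

## 2. Recovery and failure criteria via the envelope bound

In this section we assume only that $|\Psi_j|\le\Omega$ for all $j$, where $1\le\Omega<\infty$ almost everywhere. We write $\hat g=(\int g\Psi_j\,d\varrho)_{j\in\mathcal J}$. For a sign pattern $\sigma\in\{\pm1\}^S$, put
$$G_\sigma(h)=\sum_{j\in S}\sigma_jh_j-\|h_{S^c}\|_1 .$$
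If $c$ has support $S$ and signs $\sigma$, then $\|c-th\|_1=\|c\|_1-tG_\sigma(h)$ for small $t>0$. Convexity gives the standard criterion
$$c\text{ is recovered}\iff G_\sigma(h)<0\ \text{ for all }h\in\ker A\setminus\{0\}. \tag{2.1}$$

**Definition 2.1.** Let $B\ge1$. A *$(B,W)$-extension* for $S$ is a linear map $v\mapsto g_v$ from $\mathbb R^S$ to $L^2(\varrho)$ such that, for some weights $\ell_j\ge1$ with $\sum_{j\in S}\ell_j\le W$,
$$(\hat g_v)_S=v,\qquad\|\hat g_v\|_\infty\le B\|v\|_\infty,\qquad\|\Omega g_v\|^2\le B^2\sum_{j\in S}\ell_jv_j^2 .$$

**Proposition 2.2.** *Let $\varepsilon,\gamma\in(0,1)$. Suppose that $S$ has a $(B,W)$-extension with $|\hat g_\sigma|\le1-\varepsilon$ on $S^c$. If $m\ge C_{B,\varepsilon}W\log(N/\gamma)$, then the vectors with signs $\sigma$ are recovered with probability at least $1-\gamma$.*

*Proof.* Put $\delta=\varepsilon/(8B)$, and let $T$ be the least even integer with $2^T\ge16BN/(\varepsilon\gamma)$. Define
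$$r(v)=\Big(W^{-1}\sum_{j\in S}\ell_jv_j^2\Big)^{1/2}\le\|v\|_\infty .$$
We regard the samples as the beginning of an infinite independent sequence.

**Step 1: one batch.** Fix $v$ and an integer $2\le q\le T$. Write $r=r(v)$, and let $H\ge1$ be chosen below. Let $\tilde g$ equal $g_v$ where $|\Omega g_v|\le HB^2Wr$, and zero elsewhere. For a batch of $n=q\lceil H^2B^2W\rceil$ samples, define
$$x_j=\frac1n\sum_i\tilde g(y_i)\Psi_j(y_i)-\hat g_v(j).$$
Then $\hat g_v+x$ is a linear combination of sampled rows.

If $r=0$ then $x=0$. Otherwise $|\mathbb Ex_j|\le\|\Omega g_v\|^2/(HB^2Wr)\le r/H$. The summands are bounded by $HB^2Wr$ and have second moment at most $B^2Wr^2$. The moment form of Bernstein's inequality gives
$$(\mathbb E|x_j|^p)^{1/p}\le \frac{Cr}{H}\Big(1+\sqrt{p/q}+p/q\Big)\le\frac{Cr}H\cdot\frac pq,\qquad p\ge q.$$
With $p=q$, Minkowski's inequality in $L^{q/2}$ yields $(\mathbb E\,r(x_S)^q)^{1/q}\le Cr/H$. With $p=T$ and $N^{1/T}\le2$, we get $(\mathbb E\|x\|_\infty^T)^{1/T}\le CrT/(Hq)$. Choose $H$ to be a large absolute multiple of $1/\delta$. By Markov's inequality, with probability at least $1-2e^{-3q}$,
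$$r(x_S)\le\delta r\qquad\text{and}\qquad\|x\|_\infty\le\delta rT/q. \tag{2.2}$$

**Step 2: iteration.** Let $\|v\|_\infty\le1$ and $v^0=v$. For $t=1,\dots,T$ put $q_t=2\lceil T2^{-t}\rceil$, so that $2\le q_t\le T$ and $\sum_tq_t\le4T$. At stage $t$, draw fresh batches for $(v^{t-1},q_t)$ until one satisfies (2.2). Call its error $x^t$ and put $v^t=-x^t_S$. Then
$$r(v^t)\le\delta^t,\qquad \|x^t\|_\infty\le\delta^t2^{t-1}\le\delta2^{1-t}.$$
The vector $u=\sum_t(\hat g_{v^{t-1}}+x^t)$ is a combination of sampled rows, and $u_S=v-v^T$. Hence
$$\|u_S-v\|_\infty\le2^{-T},\qquad\|u-\hat g_v\|_\infty\le(1+B)\sum_t\|x^t\|_\infty\le\varepsilon/2. \tag{2.3}$$

Let $k_t$ be the number of batches drawn at stage $t$. Conditionally on the earlier stages,
$$\mathbb Ee^{q_tk_t}\le e^{q_t}\sum_{k\ge0}(2e^{-2q_t})^k\le2e^{q_t}.$$
Thus $\mathbb E\exp(\sum_tq_tk_t)\le e^{5T}$, and $\sum_tq_tk_t\le6T$ with probability at least $1-e^{-T}$. Our hypothesis ensures $m\ge6T\lceil H^2B^2W\rceil$, so on this event $u$ lies in the row space of $A$.

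**Step 3: exact recovery.** Run Step 2, on the same sequence of samples, for $v=\sigma$ and for each of the $s$ coordinate vectors. All runs succeed with probability at least $1-(s+1)e^{-T}\ge1-\gamma$.

Let $0\ne h\in\ker A$. Pairing $h$ with the vectors $u$ obtained from the coordinate vectors gives $|h_j|\le2^{-T}\|h_S\|_1+2B\|h_{S^c}\|_1$ for $j\in S$. Summing over $j$ gives $\|h_S\|_1\le4Bs\|h_{S^c}\|_1$. In particular $h_{S^c}\neq0$. The vector obtained from $\sigma$ now gives
$$\sum_{j\in S}\sigma_jh_j\le2^{-T}\|h_S\|_1+(1-\varepsilon/2)\|h_{S^c}\|_1\le(1-\varepsilon/4)\|h_{S^c}\|_1,$$
and (2.1) applies. $\square$

At the cost of two logarithms, recovery becomes uniform and robust. Define
$$V_t(S)=\sup_{h\ne0}\frac{(\|h_S\|_1-t\|h_{S^c}\|_1)_+^2}{\|\psi_h/\Omega\|^2}.$$
This is a reciprocal compatibility constant, in the spirit of [11], for the preconditioned system $\Psi_j/\Omega$.

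**Proposition 2.3.** *Let $\varepsilon,\gamma\in(0,1)$, $V\ge1$ and $m\ge C_\varepsilon V\big(\log^2(2V)\log N+\log(1/\gamma)\big)$. With probability at least $1-\gamma$, the following holds for all $S$ with $V_{1-\varepsilon}(S)\le V$ and all $c,b,\eta$ with $\|Ac-b\|_2\le\eta$. Every minimizer $c^\#$ of $\|z\|_1$ subject to $\|Az-b\|_2\le\eta$ satisfies*
$$\|c^\#-c\|_1\le C_\varepsilon\big(\|c_{S^c}\|_1+\sqrt V\eta\big). \tag{2.4}$$

*Proof.* We use [6, Theorem 1.1], which states the following. Let $X_i$ be independent copies of a random vector $X$ with $\|X\|_\infty\le1$. Let $\mathcal T\subset\{\|h\|_1\le\sqrt M\}$, let $\delta$ be smaller than an absolute constant, and let $m\ge C\delta^{-2}M\log(eN)\log^2(M/\delta)$. Then, with probability at least $1-2e^{-\delta^2m/M}$,
$$\sup_{h\in\mathcal T}\Big|\frac1m\sum_i\langle h,X_i\rangle^2-\mathbb E\langle h,X\rangle^2\Big|\le C\delta\Big(1+\sup_{h\in\mathcal T}\mathbb E\langle h,X\rangle^2\Big).$$

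Take $X=(\Psi_j/\Omega)_j$, $M=\lceil16V/\varepsilon^2\rceil$, $\mathcal T=\{\|h\|_1\le\sqrt M,\ \|\psi_h/\Omega\|=1\}$ and a small absolute $\delta$. By homogeneity and $\Omega\ge1$, every $h$ then satisfies $\|\psi_h/\Omega\|\le2\|Ah\|_2+M^{-1/2}\|h\|_1$. Inserting this in the definition of $V_{1-\varepsilon}(S)$ gives
$$\|h_S\|_1\le(1-\varepsilon/2)\|h_{S^c}\|_1+3\sqrt V\|Ah\|_2 .$$
For $h=c^\#-c$ we also have $\|Ah\|_2\le2\eta$ and $\|h_{S^c}\|_1\le\|h_S\|_1+2\|c_{S^c}\|_1$. These three inequalities imply (2.4). $\square$

A converse holds when the envelope is attained on average. Fix $0<\kappa_0\le1$ and put
$$\kappa=\frac1N\sum_j\frac{\Psi_j^2}{\Omega^2},\qquad p_0=m\,\varrho(\kappa<\kappa_0)+\frac{4m^2}{\kappa_0^2N}.$$

**Proposition 2.4.** *Fix $\sigma$ and $h$ with $G_\sigma(h)\ge\Gamma>0$, and let $F=\psi_h/\Omega$. Let $P$ be the probability that the vectors with signs $\sigma$ are recovered.*

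*(i) One has $P\le p_0+2m\|F\|^2/(\kappa_0\Gamma^2)$.*

*(ii) If $m\|F\|^2\le(\kappa_0\Gamma/16)^2\log N$, then*
$$P\le p_0+m\,\varrho(|F|>\kappa_0\Gamma/4)+C\kappa_0^{-1}N^{-1/8}.$$

Both parts rest on forms of the quotient property [20]. The Gram matrix argument for (i) follows [5]. The logarithmic gain in (ii) is familiar for matrices with independent entries [13]. Here we obtain it from Riesz products.

*Proof.* The function $G_\sigma$ is 1-Lipschitz for the $\ell_1$ norm. By (2.1), recovery therefore fails if $Az=Ah$ for some $z$ with $\|z\|_1<\Gamma$. We may assume $m\le\sqrt N$, since otherwise $p_0>1$.

(i) Put $\phi_j=\Psi_j/\Omega$ and $\Phi=(\phi_j(y_i))_{i,j}$, which has the same kernel as $A$. The diagonal entries of $\Phi\Phi^\top/N$ are $\kappa(y_i)$. By orthonormality and $\Omega\ge1$, each other entry has second moment at most $1/N$. So, outside an event of probability at most $p_0$, all $\kappa(y_i)\ge\kappa_0$ and the off-diagonal part has Frobenius norm at most $\kappa_0/2$. Then $\Phi\Phi^\top\succeq(\kappa_0N/2)\,\mathrm{Id}$. Using the solution of least Euclidean norm, we find that
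$$\text{every }b\in\mathbb R^m\text{ equals }\Phi z\text{ for some }z\text{ with }\|z\|_1\le\sqrt N\|z\|_2\le\sqrt{2/\kappa_0}\,\|b\|_2. \tag{2.5}$$
Apply this to $b=(F(y_i))_i$ and use Markov's inequality.

(ii) Rescale $h$ so that $\Gamma=4$. Let $f=F/\kappa$ on $\{\kappa\ge\kappa_0,\ |F|\le\kappa_0\}$, and $f=0$ elsewhere. Then $|f|\le1$ and $\Lambda:=m\|f\|^2\le\frac1{16}\log N$.

Let $\phi_\alpha$ run through the $2N$ functions $\pm\phi_j$, and let $\operatorname{av}$ denote the average over such indices. Put
$$a_\alpha=\int f\phi_\alpha\,d\varrho,\qquad b_{\alpha\beta}=\int f^2\phi_\alpha\phi_\beta\,d\varrho .$$
Clearly $m|b_{\alpha\beta}|\le\Lambda$. By Bessel's inequality, both $\operatorname{av}_\alpha a_\alpha^2$ and $\operatorname{av}_\beta b_{\alpha\beta}^2$ are at most $\|f\|^2/N$.

Call $\alpha$ *good* if $m|a_\alpha|\le1$. For $Q\subset\{1,\dots,m\}$ define
$$\Pi^Q_\alpha=\mathbf 1_{\{\alpha\text{ good}\}}\prod_{i\in Q}\big(1+f(y_i)\phi_\alpha(y_i)\big)\ge0,\qquad X^Q_\alpha=\Pi_\alpha^Q-1.$$
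For good $\alpha$ and $\beta$,
$$\mathbb EX^Q_\alpha X^Q_\beta=(1+a_\alpha+a_\beta+b_{\alpha\beta})^{|Q|}-(1+a_\alpha)^{|Q|}-(1+a_\beta)^{|Q|}+1 .$$
Since $|(1+t)^{|Q|}-1|\le m|t|e^{m|t|}$, this gives
$$|\mathbb EX^Q_\alpha X^Q_\beta|\le2e^{2+\Lambda}m\,(|a_\alpha|+|a_\beta|+|b_{\alpha\beta}|).$$
The bound also holds if one index is not good, because the left side is then at most $e$. Consequently,
$$\operatorname{av}_{\alpha,\beta}|\mathbb EX^Q_\alpha X^Q_\beta|\le\Delta:=6e^{2+\Lambda}\sqrt{m\Lambda/N}.$$
We also have $\mathbb E(X_\alpha^Q)^2\le1+\mathbb E(\Pi^Q_\alpha)^2\le2e^{2+\Lambda}$.

With $Q=\{1,\dots,m\}$, define $z$ by $\psi_z/\Omega=\operatorname{av}_\alpha\Pi^Q_\alpha\phi_\alpha$. Then $\|z\|_1\le1+\operatorname{av}_\alpha X_\alpha^Q$, so $\mathbb P(\|z\|_1>2)\le\Delta$. Next, with $Q=\{1,\dots,m\}\setminus\{i\}$, the identity $\operatorname{av}_\alpha\phi_\alpha=0$ gives
$$(\Phi z)_i-(f\kappa)(y_i)=\operatorname{av}_\alpha X^Q_\alpha\phi_\alpha(y_i)+f(y_i)\operatorname{av}_\alpha X^Q_\alpha\phi_\alpha(y_i)^2 .$$
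Here the $X^Q_\alpha$ are independent of $y_i$. By orthonormality in $y_i$, the first term has second moment at most $2e^{2+\Lambda}/N$. By conditioning on $y_i$, the second has second moment at most $\|f\|^2\Delta$. Hence
$$\mathbb E\sum_i\big((\Phi z)_i-(f\kappa)(y_i)\big)^2\le4e^{2+\Lambda}\frac mN+2\Lambda\Delta\le Ce^{2\Lambda}\sqrt{m/N}\le CN^{-1/8}.$$
Likewise $\Delta\le CN^{-1/8}$.

Outside an event whose probability is at most the bound in (ii), we therefore have (2.5), $\|z\|_1\le2$, $f\kappa=F$ at every sample, and $\|\Phi z-\Phi h\|_2^2\le\kappa_0/2$. Correcting $z$ by (2.5) gives $z'$ with $\Phi z'=\Phi h$ and $\|z'\|_1\le3<\Gamma$. $\square$

## 3. Sample complexity for univariate Legendre systems

Now $\varrho$ is the uniform probability measure on $[-1,1]$ and $\mathcal J\subset\mathbb N_0$. The system is $\Psi_n=L_n=w_nP_n$, where $P_n$ is the classical Legendre polynomial and $w_n=\sqrt{2n+1}$. With $\omega(y)=1-y^2$, the envelope bound [4] used in [19] reads
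$$|L_n|\le\Omega:=\frac2{\sqrt\pi}\,\omega^{-1/4}.$$

**Definition 3.1.** A *block* is a set $I=\{a,a+2,\dots,a+2(k-1)\}\subset\mathbb N_0$ with $k\ge1$. For $0<\tau\le1$, the *cluster energy* $E_\tau(S)$ is the maximum of $\sum|I|^2$ over families of pairwise disjoint blocks with $|I\cap S|\ge\tau|I|$. For a vector $c$ we put $S_\pm=\{n:\pm c_n>0\}$ and $E_\tau(c)=E_\tau(S_+)+E_\tau(S_-)$.

Note that $s\le E_\tau(S)\le s^2/\tau^2$, and that $E_\tau(c)\le2E_\tau(S)$ if $c$ has support $S$.

### 3.1. Main results

Throughout this section, $0<\varepsilon\le1/4$ and $0<\gamma<1$.

**Theorem 3.2.** *Let $\emptyset\neq S\subset\mathcal J$.*

*(i) If $m\ge C_\varepsilon E_{1/2-\varepsilon}(S)\log(N/\gamma)$, then each fixed vector with support $S$ is recovered with probability at least $1-\gamma$.*

*(ii) Let $\mathcal J$ consist of consecutive integers. There is a sign pattern $\sigma$ on $S$ such that, for $m\le C_\varepsilon^{-1}E_{1/2+\varepsilon}(S)\log N$, the vectors with signs $\sigma$ are recovered with probability at most*
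$$C_\varepsilon\Big(\frac{m^2}N+N^{-1/8}+e^{-s/C_\varepsilon}\log N\Big).$$

This implies (1.2). Indeed, for $s\ge\log N$ the last two terms tend to zero as $N\to\infty$, and for bounded $N$ it suffices that $m^*\ge1$. The next result concerns a prescribed sign pattern.

**Theorem 3.3.** *Let $0\neq c\in\mathbb R^{\mathcal J}$.*

*(i) If $m\ge C_\varepsilon E_{1/2-\varepsilon}(c)\log(N/\gamma)$, then $c$ is recovered with probability at least $1-\gamma$.*

*(ii) If $\mathcal J$ consists of consecutive integers, then $c$ is recovered with probability at most $C_\varepsilon\big(m^2/N+m/E_{1/2+\varepsilon}(c)\big)$. In this case,*
$$C_\varepsilon^{-1}\min\{E_{1/2+\varepsilon}(c),\sqrt N\}\le m^*(c)\le C_\varepsilon E_{1/2-\varepsilon}(c)\log N.$$

Finally, a single sample set serves all supports of a given energy, also in the presence of noise.

**Proposition 3.4.** *Let $V\ge1$ and $m\ge C_\varepsilon V\big(\log^2(2V)\log N+\log(1/\gamma)\big)$. With probability at least $1-\gamma$, the estimate (2.4) holds simultaneously for all $S$ with $E_{1/2-\varepsilon}(S)\le V$ and all $c,b,\eta$ with $\|Ac-b\|_2\le\eta$.*

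The choice $\varepsilon=1/4$, $V=16s^2$ covers all $s$-sparse supports and gives a uniform guarantee of the type proved in [19].

### 3.2. Supporting lemmas

We use the polynomials
$$D_n=P_n-P_{n+2}=d_n\,\omega P_{n+1}',\qquad d_n=\frac{2n+3}{(n+1)(n+2)},$$
which are familiar from spectral Galerkin methods [17]. Legendre's differential equation gives
$$\int\frac{D_nD_k}\omega\,d\varrho=d_n\delta_{nk},\qquad\text{and clearly}\quad\frac4{w_{n+2}^2}\le d_n\le\frac4{w_n^2}. \tag{3.1}$$
Thus the polynomials $D_n/\omega$ form an orthogonal basis for the weight $\omega$. Parseval's identity and $w_{n+2}/w_n\le1+2/(2n+1)$ give, for finitely supported $h$,
$$\int\omega\psi_h^2\,d\varrho=\sum_{n\ge0}\frac1{d_n}\Big(\frac{h_n}{w_n}-\frac{h_{n+2}}{w_{n+2}}\Big)^2\le\frac14\sum_{n\ge0}\Big(|h_n-h_{n+2}|+\frac{2|h_n|}{2n+1}\Big)^2. \tag{3.2}$$
The first lemma passes from the weights $\omega^{\mp1}$ to their square roots, which are constant multiples of $\Omega^{\pm2}$.

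**Lemma 3.5.** *Let $Y=\bigoplus_kY_k$ be a finite-dimensional orthogonal sum in $L^2(\varrho)$. Let $\mu\ge0$ be a function and let $\lambda_k\ge0$. If $\int\mu^2g^2d\varrho\le\sum_k\lambda_k^2\|g_k\|^2$ for all $g=\sum_kg_k\in Y$, then $\int\mu g^2d\varrho\le\sum_k\lambda_k\|g_k\|^2$ for all $g\in Y$.*

*Proof.* Let $Mg$ be the orthogonal projection of $\mu g$ onto $Y$, and let $\Lambda g=\sum_k\lambda_kg_k$. These operators are positive semidefinite, and $M^2\preceq\Lambda^2$ by hypothesis. The square root is operator monotone, so $M\preceq\Lambda$. $\square$

Call a vector $u$ supported on a block *balanced* if $\sum_nw_nu_n=0$. Equivalently, $\psi_u(\pm1)=0$.

**Lemma 3.6.** *If $u$ is balanced on $I$, then $\psi_u\in\operatorname{span}\{D_n:n\in I\}$ and $\int\psi_u^2\,\omega^{-1}d\varrho\le4|I|^2\|u\|_2^2$. If $u$ is a sum of balanced vectors $u_I$ on disjoint blocks, then*
$$\|\Omega\psi_u\|^2\le\frac8\pi\sum_I|I|\,\|u_I\|_2^2 .$$

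*Proof.* Summation by parts gives $\psi_u=\sum_{n\in I}U_nD_n$ with $U_n=\sum_{j\le n}w_ju_j$. Since $U_n^2\le w_n^2|I|\|u\|_2^2$, the first claim follows from (3.1). Balanced vectors on disjoint blocks give polynomials that are orthogonal for both weights $1$ and $\omega^{-1}$. Apply Lemma 3.5 with $\mu=\omega^{-1/2}$ and $\lambda_I=2|I|$. $\square$

The next lemma is where the threshold $1/2$ enters the upper bound.

**Lemma 3.7.** *Let $c$ have support $S$ and signs $\sigma$. Then $S$ has a $\big(4/\varepsilon,\ 64\varepsilon^{-2}E_{1/2-\varepsilon}(c)\big)$-extension with $|\hat g_\sigma|\le1-\varepsilon$ on $S^c$. If $c\ge0$, then $|\hat g_v|\le(1-\varepsilon)\|v\|_\infty$ on $S^c$ for every $v$.*

*Proof.* Write $w(I)=\sum_{n\in I}w_n$ and $\tau=1/2-\varepsilon$. Since $w$ is positive, increasing and concave, every block satisfies
$$w(I)\ge\tfrac12|I|\max_Iw. \tag{3.3}$$

We cover $S$ by disjoint blocks, treating the two parity classes separately. Start at the least uncovered element of $S$, and take the shortest block $I$ beginning there for which
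$$p_\pm:=\frac{w(I\cap S_\pm)}{w(I)}<\frac{1-\varepsilon}2\qquad\text{for both signs}.$$
Such a block exists because $S$ is finite, and $|I|\ge2$. Repeat until $S$ is covered. The blocks need not lie in $\mathcal J$.

Let $I'$ be $I$ without its last element. By minimality and (3.3), one of the two signs satisfies
$$\sum_{n\in I'}w_n(\mathbf 1_{S_\pm}(n)-\tau)\ge\frac\varepsilon2w(I')\ge\frac{\varepsilon|I|}8\max_{I'}w .$$
On $I'$, the sequence $w/\max_{I'}w$ is a convex combination of indicators of final segments. Hence some final segment $I''$ has $|I''\cap S_\pm|-\tau|I''|\ge\varepsilon|I|/8$. It is admissible in the definition of $E_\tau(S_\pm)$, and $|I''|\ge\varepsilon|I|/8$. These segments are disjoint, so
$$\sum_I|I|^2\le64\varepsilon^{-2}E_\tau(c).$$

Given $v$, put $u=v$ on $S$. On each $I\setminus S$, let $u$ be the constant
$$-\frac1{w(I\setminus S)}\sum_{n\in I\cap S}w_nv_n. \tag{3.4}$$
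Put $u=0$ elsewhere, and let $g_v=\psi_u$. Each $u_I$ is balanced.

Since $w(I\setminus S)>\varepsilon w(I)$, the modulus of (3.4) is at most $\|v\|_\infty/\varepsilon$. By (3.3) it is also at most $2\|v_{I\cap S}\|_2/(\varepsilon\sqrt{|I|})$, so $\|u_I\|_2^2\le5\varepsilon^{-2}\|v_{I\cap S}\|_2^2$. Lemma 3.6 now shows that we have the required extension, with $\ell_n=|I|$ for $n\in I\cap S$.

For $v=\sigma$, the modulus of (3.4) is $|p_+-p_-|/(1-p_+-p_-)$. The denominator is at most one and exceeds the numerator by $1-2\max p_\pm>\varepsilon$, so the ratio is at most $1-\varepsilon$. If $S_-=\emptyset$, the same ratio bounds (3.4) whenever $\|v\|_\infty\le1$. $\square$

We turn to the lower bounds. For $0<\delta\le1/2$ and a block $I=\{n_1<\dots<n_k\}$, define the trapezoid $t^I$, supported on $I$, by
$$t^I_{n_p}=\min\{p,\ k+1-p,\ \delta k\}.$$

**Lemma 3.8.** *One has $\sum_{n\in I}(\delta|I|-t^I_n)\le\delta^2|I|^2$. For $h=\sum_It^I$ over disjoint blocks, $\|\psi_h/\Omega\|^2\le2\sum_I|I|^2$.*

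*Proof.* The first sum is at most $2\sum_{p\ge1}(\delta k-p)_+\le\delta^2k^2$.

Next, $|t^I_n-t^I_{n+2}|\le1$ and $t^I_n\le2n+1$. The last sum in (3.2) has at most $k+1$ nonzero terms for $t^I$, so $\int\omega\psi_{t^I}^2d\varrho\le9|I|/2$. Each term of the identity in (3.2) involves at most two blocks. Thus, for all real $x_I$,
$$\int\omega\Big(\sum_Ix_I\psi_{t^I}\Big)^2d\varrho\le9\sum_I|I|x_I^2 .$$
Lemma 3.5 with $\mu=\omega^{1/2}$ and $\lambda_I=3|I|^{1/2}/\|t^I\|_2$ gives $\|\psi_h/\Omega\|^2\le\frac{3\pi}4\sum_I|I|^{1/2}\|t^I\|_2$. It remains to note that $\|t^I\|_2\le|I|^{3/2}/2$. $\square$

To gain the factor $\log N$, we need test polynomials that are also pointwise small. We use two classical formulas of Stieltjes [18, §§8.5 and 8.21]. For $0<\theta<\pi$,
$$P_n(\cos\theta)=\frac2\pi\operatorname{Im}\int_0^1\frac{x^ne^{i(n+1)\theta}}{\sqrt{1-x}\,\sqrt{1-xe^{2i\theta}}}\,dx, \tag{3.5}$$
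$$\Big|\frac{L_n}{\Omega}(\cos\theta)-\cos\big((n+\tfrac12)\theta-\tfrac\pi4\big)\Big|\le\frac C{n\sin\theta}\qquad(n\ge1). \tag{3.6}$$

**Lemma 3.9.** *For $\delta,\zeta\in(0,1/2]$ there is $k_0=k_0(\delta,\zeta)$ such that every block $I$, of length $k$, supports a vector $h^I$ with the following properties:*

*(a) $\|h^I\|_\infty\le k$ and $\|h^I\|_1\ge(1-2\delta)k^2$;*

*(b) $\|\psi_{h^I}/\Omega\|^2\le C_{\delta,\zeta}k^2$;*

*(c) $|\psi_{h^I}|\le k^2\Omega$, and $|\psi_{h^I}|\le\zeta k^2\Omega$ if $k\ge k_0$.*

*Proof.* The first bound in (c) follows from (a). Let $M$ be a large integer and $k_0=\lceil M/\delta\rceil$. For $k<k_0$ take $h^I=k\mathbf 1_I$. Then (b) holds because $\|h^I\|_2^2\le k_0k^2$.

For $k\ge k_0$ put $q=\lfloor k/M\rfloor$. Divide the first $Mq\ge(1-\delta)k$ elements of $I$ into consecutive blocks $I_1,\dots,I_M$ of length $q$. Let $\xi_l$ be the Rudin–Shapiro signs, which satisfy $|\sum_{l\le p}\xi_le^{il\varphi}|\le5\sqrt p$ for all $p$ and $\varphi$ [16]. Define
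$$u=\sum_{l=1}^M\xi_lt^{I_l},\qquad h^I=\frac k{\delta q}\,u .$$
Lemma 3.8 and the triangle inequality give (a) and (b). We claim that
$$|\psi_u|\le CM^{2/3}q^2\,\Omega. \tag{3.7}$$
This gives $|\psi_{h^I}|\le C\delta^{-1}M^{-1/3}k^2\Omega$, and hence (c) when $M$ is large in terms of $\delta$ and $\zeta$.

The first $\lceil M^{2/3}\rceil$ blocks obey (3.7) by the envelope bound. Let $a$ and $b$ be the least and greatest degrees in the remaining blocks, if there are any. Then $a\ge2M^{2/3}q$ and $b\le a+2Mq$, so $b/a\le2M^{1/3}$. The trapezoids are successive translates by $2q$, each of $\ell_1$ norm at most $q^2$. Therefore
$$\Big|\sum_{a\le n\le n'}u_ne^{in\theta}\Big|\le(10\sqrt M+1)q^2\qquad\text{for all }n'.$$
For $0<x<1$, the sequence $w_nx^n$ is unimodal, and it is at most $w_bx^a$ on $[a,b]$. Summation by parts gives
$$\Big|\sum_{n\ge a}u_nw_nx^ne^{in\theta}\Big|\le C\sqrt M\,q^2w_bx^a .$$
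Insert this in (3.5), using $|1-xe^{2i\theta}|\ge\sin\theta$ and $\int_0^1x^a(1-x)^{-1/2}dx\le Ca^{-1/2}$. The remaining blocks contribute at most $C\sqrt M\,q^2\sqrt{b/a}\;\Omega$, which proves (3.7). $\square$

**Lemma 3.10.** *If $\mathcal J$ consists of $N$ consecutive integers, then $\varrho(\kappa<1/5)\le CN^{-2}$.*

*Proof.* The $\lceil N/2\rceil$ largest degrees are at least $N/3$. Over these degrees, the squares of the cosines in (3.6) sum to at least $N/4-1/(2\sin\theta)$. Hence $\kappa(\cos\theta)\ge1/4-C/(N\sin\theta)$. Finally, $\varrho(\omega\le t)\le t$ for all $t>0$. $\square$

For consecutive degrees we may therefore use Proposition 2.4 with $\kappa_0=1/5$ and $p_0\le Cm^2/N$.

### 3.3. Proof of Theorem 3.2

Part (i) follows from Lemma 3.7, Proposition 2.2 and $E_\tau(c)\le2E_\tau(S)$. We prove (ii).

**Step 1: a descent direction.** Take a family of blocks attaining $E_{1/2+\varepsilon}(S)$, and intersect each with $\mathcal J$. This does not lower the densities, and it at most halves the lengths. We obtain disjoint blocks $I\subset\mathcal J$ with
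$$|I\setminus S|\le(\tfrac12-\varepsilon)|I|,\qquad E:=\sum_I|I|^2\ge\tfrac14E_{1/2+\varepsilon}(S)\ge\tfrac s4 .$$
Apply Lemma 3.9 with $\delta=\varepsilon/2$ and $\zeta=\kappa_0\varepsilon/8$. Put $h=\sum_I\xi_Ih^I$, with signs $\xi_I$ to be chosen. Let $\sigma$ be the sign of $h$ on $S$, taking $+1$ where $h$ vanishes. By (a),
$$G_\sigma(h)=\|h\|_1-2\|h_{S^c}\|_1\ge(1-\varepsilon)E-(1-2\varepsilon)E=\varepsilon E=:\Gamma .$$

**Step 2: choice of signs.** Let the $\xi_I$ be independent and symmetric, and put $F=\psi_h/\Omega$. By (b), $\mathbb E_\xi\|F\|^2\le C_\varepsilon E$.

By (c), the blocks of length at least $k_0$ contribute at most $\zeta E$ to $|F(y)|$. The other blocks contribute a Rademacher sum whose squared coefficients total at most $k_0^2E$. Since $2\zeta E=\kappa_0\Gamma/4$, Hoeffding's inequality gives
$$\mathbb E_\xi\,\varrho(|F|>\kappa_0\Gamma/4)\le2\exp\big(-\zeta^2E/(2k_0^2)\big).$$
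By Markov's inequality, we can fix signs, independent of the samples and of $m$, such that
$$\|F\|^2\le C_\varepsilon E\qquad\text{and}\qquad\varrho(|F|>\kappa_0\Gamma/4)\le6e^{-E/C_\varepsilon}.$$

**Step 3: failure.** If $m\le C_\varepsilon^{-1}E\log N$ with $C_\varepsilon$ large enough, Proposition 2.4(ii) applies. The probability of recovery is then at most
$$Cm^2/N+6me^{-E/C_\varepsilon}+CN^{-1/8}.$$
Since $m\le E\log N$ and $E\ge s/4$, the middle term is at most $C_\varepsilon e^{-s/C_\varepsilon}\log N$ after enlarging $C_\varepsilon$. $\square$

### 3.4. Proofs of Theorem 3.3 and Proposition 3.4

Theorem 3.3(i) is Lemma 3.7 combined with Proposition 2.2.

For (ii), replace $c$ by $-c$ if necessary, so that $S_+$ carries at least half of $E_{1/2+\varepsilon}(c)$. As in Step 1 above, there are disjoint blocks $I\subset\mathcal J$ with $|I\cap S_+|\ge(1/2+\varepsilon)|I|$ and $E:=\sum|I|^2\ge E_{1/2+\varepsilon}(c)/8$. Put $h=\sum_It^I$ with $\delta=\varepsilon$. For the signs $\sigma$ of $c$, Lemma 3.8 gives
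$$G_\sigma(h)=\sum_{n\in S_+}h_n-\sum_{n\notin S_+}h_n\ge\sum_I\big(\varepsilon|I|\cdot2\varepsilon|I|-\varepsilon^2|I|^2\big)=\varepsilon^2E,$$
as well as $\|\psi_h/\Omega\|^2\le2E$. By Proposition 2.4(i), the probability of recovery is at most $Cm^2/N+20m/(\varepsilon^4E)$. $\square$

For Proposition 3.4, apply Lemma 3.7 to the vector $\mathbf 1_S$. Given $h$, let $v=\operatorname{sign}h_S$. Then
$$\|h_S\|_1-(1-\varepsilon)\|h_{S^c}\|_1\le\int g_v\psi_h\,d\varrho\le\|\Omega g_v\|\,\|\psi_h/\Omega\| .$$
Hence $V_{1-\varepsilon}(S)\le C_\varepsilon E_{1/2-\varepsilon}(S)$, and Proposition 2.3 applies. $\square$

## 4. Sample complexity for multivariate Legendre systems

Let $d\ge2$, let $\varrho$ be uniform on $[-1,1]^d$, and let $\mathcal J\subset\mathbb N_0^d$. We use the tensor Legendre polynomials, with envelope $\Omega(y)=\prod_p\Omega(y_p)$.

A *box* is a product of $d$ blocks, and $E_\tau(S)$ is defined as before with boxes in place of blocks. The *triple* $R^*$ of a box $R$ is obtained by extending each side upward to three times its length. A set $S$ is *lower* if $n\in S$ and $n'\le n$ coordinatewise imply $n'\in S$. Finally,
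$$K(S)=\sum_{n\in S}\prod_{p=1}^d(2n_p+1)$$
is the weighted cardinality that appears in the sufficient conditions for *weighted* $\ell_1$ minimization [1, 8, 15].

### 4.1. Main result

**Theorem 4.1.** *Let $\emptyset\ne S\subset\mathcal J$ and $0<\varepsilon\le1/4$.*

*(i) One has $m^*(S)\le C_dK(S)\log N$. If $S$ is covered by boxes $R$ with pairwise disjoint triples, then also $m^*(S)\le C_d\sum_R|R|^2\log N$.*

*(ii) If $\mathcal J=\{0,\dots,n-1\}^d$ and $s\ge\log N$, then*
$$m^*(S)\ge C_{d,\varepsilon}^{-1}\min\{E_{1/2+\varepsilon}(S)\log N,\ N^{1/2},\ N^{2/d}\}.$$

*(iii) If $S$ is lower, then $K(S)\le128^dE_1(S)$.*

Thus, in the setting of (ii), every lower set satisfies $m^*(S)\asymp_dK(S)\log N$, and every union of boxes with disjoint triples satisfies $m^*(S)\asymp_d\sum|R|^2\log N$, provided these quantities are at most $\min\{N^{1/2},N^{2/d}\}$. Taking the boxes to be single points, $C_d\,s\log N$ samples suffice whenever any two elements of $S$ differ by at least five in some coordinate.

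### 4.2. Supporting lemma

The following estimate is a Legendre analogue of Kato's inequality.

**Lemma 4.2.** *For finitely supported $v$, one has $\|\Omega\psi_v\|^2\le C^d\sum_nv_n^2\prod_p(2n_p+1)$.*

*Proof.* Inequalities between positive semidefinite forms are preserved by tensor products, so let $d=1$. A polynomial $g$ of degree less than $2^j$ satisfies $\|g\|_\infty\le2^j\|g\|$. Splitting the integral at $\omega=4^{-j}$ gives
$$\int g^2\omega^{-a}d\varrho\le C4^{ja}\|g\|^2,\qquad a\in\{1/4,3/4\}.$$
Let $g_j$ be the part of $\psi_v$ with degrees $2^j-1\le n<2^{j+1}-1$. For $j\le l$,
$$\int|g_jg_l|\,\omega^{-1/2}d\varrho\le\|g_j\omega^{-3/8}\|\,\|g_l\omega^{-1/8}\|\le C2^{-(l-j)/4}\,\big(2^{j/2}\|g_j\|\big)\big(2^{l/2}\|g_l\|\big).$$
Summing over $j$ and $l$ bounds $\|\Omega\psi_v\|^2$ by $C\sum_j2^j\|g_j\|^2\le C\sum_n(2n+1)v_n^2$. $\square$

### 4.3. Proof of Theorem 4.1

(i) By Lemma 4.2, $g_v=\psi_v$ is a $(C_d,K(S))$-extension whose coefficients vanish off $S$. Proposition 2.2 gives the first bound.

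For the second bound, let $I$ be a block with triple $I^*$. Let $T_Iv$ be the balanced vector on $I^*$ that equals $v$ on $I$ and is constant on $I^*\setminus I$. Since $w$ is increasing, this constant has modulus at most $\|v\|_1/(2|I|)$. Hence $\|T_I\|_{2\to2}^2\le3/2$, and the rows of $T_I$ indexed outside $I$ have $\ell_1$ norm at most $1/2$.

Extend $v\in\mathbb R^S$ by zero. On each box $R=\prod I_p$ apply $\bigotimes_pT_{I_p}$, call the sum of the results $u$, and put $g_v=\psi_u$. Then $u=v$ on $S$ and $|u|\le\|v\|_\infty/2$ off $S$.

The first inequality of Lemma 3.6 tensorizes, with weight $\prod_p\omega(y_p)^{-1}$ and constant $4^d|R^*|^2$. Disjoint triples have disjoint sides in some coordinate, so their polynomials are orthogonal both for this weight and for the weight $1$. Lemma 3.5 yields
$$\|\Omega g_v\|^2\le(8/\pi)^d\sum_R|R^*|\,\|u_{R^*}\|_2^2\le12^d\sum_R|R|\,\|v_R\|_2^2 .$$
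We have a $(12^{d/2},\sum|R|^2)$-extension, and Proposition 2.2 applies.

(ii) We follow Section 3.3 with boxes. The function $\kappa$ is a product of univariate factors. By Lemma 3.10 we may take $\kappa_0=5^{-d}$, and then
$$p_0\le C_d\big(mN^{-2/d}+m^2/N\big).$$
Intersecting an optimal family with $\mathcal J$ again gives disjoint boxes in which $S$ has density at least $1/2+\varepsilon$, with $E=\sum|R|^2\ge E_{1/2+\varepsilon}(S)/4$.

Use Lemma 3.9 with $\delta=\varepsilon/(2d)$ and $\zeta=\kappa_0\varepsilon/8$, and put $h^R=\bigotimes_ph^{I_p}$. Then
$$\|h^R\|_\infty\le|R|,\qquad\|h^R\|_1\ge(1-\varepsilon)|R|^2,\qquad\|\psi_{h^R}/\Omega\|^2\le C_{d,\varepsilon}|R|^2,$$
and $|\psi_{h^R}|\le|R|^2\Omega$. If $|R|\ge k_0^d$, some side has length at least $k_0$, so $|\psi_{h^R}|\le\zeta|R|^2\Omega$.

These are the only properties used in Steps 1–3, with $k_0^d$ in place of $k_0$. For $m\le C_{d,\varepsilon}^{-1}E\log N$, the resulting sign pattern is recovered with probability at most
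$$p_0+C_{d,\varepsilon}\big(N^{-1/8}+e^{-s/C_{d,\varepsilon}}\log N\big).$$
This gives (ii), in the same way that Theorem 3.2 gives (1.2).

(iii) For $k\in\mathbb N_0^d$, let $Q_k$ be the cell defined by $2^{k_p}-1\le n_p<2^{k_p+1}-1$ for all $p$. On $Q_k$ we have $\prod_p(2n_p+1)\le4^d|Q_k|$. If $Q_k$ meets $S$, then $Q_{k'}\subset S$ for $k'_p=\max\{k_p-1,0\}$. Moreover $|Q_k|\le2^d|Q_{k'}|$, and each $k'$ arises from at most $2^d$ indices $k$. Hence
$$K(S)\le32^d\sum_{Q_k\subset S}|Q_k|^2 .$$
The cells are disjoint, and each contains a box with at least $2^{-d}|Q_k|$ elements. $\square$

## 5. Illustrations

We return to $d=1$. Assume that $\mathcal J$ consists of consecutive integers and that $\log N\le s\le N^{1/5}$. Since $E_{1/2+\varepsilon}(S)\le4s^2$, the term $\sqrt N$ in (1.2) can be dropped. The upper bounds below need no restriction on $s$.

**Random supports and the threshold.** Let $S$ be a uniformly random $s$-subset of $M$ consecutive degrees in $\mathcal J$. The case $M=N$ is the model used in the experiments of [19].

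Suppose first that $s\le(1/2-2\varepsilon)M$. A given degree $n$ lies in at most $k$ blocks of length $k$. Condition on $n\in S$. By Hoeffding's inequality for sampling without replacement, such a block has density at least $1/2-\varepsilon$ with probability at most $e^{-\varepsilon^2k/2}$, provided $k\ge2/\varepsilon$. Therefore
$$\mathbb E\,E_{1/2-\varepsilon}(S)\le s\Big(\sum_{k<2/\varepsilon}k^3+\sum_{k\ge1}k^3e^{-\varepsilon^2k/2}\Big)\le C_\varepsilon s .$$
Hence $m^*(S)\asymp_\varepsilon s\log N$ for at least 99 percent of these supports.

If instead $s\ge(1/2+\varepsilon)M$, one of the two parity classes of the interval has density at least $1/2+\varepsilon$. Then $m^*(S)\asymp_\varepsilon s^2\log N$ for every such support.

**Separated runs.** Let $S$ consist of runs of consecutive degrees with lengths $k_1,\dots,k_r$, separated by gaps of at least $8(k_i+k_{i+1})$ degrees. A block that meets two runs has density at most $1/5$. Disjoint blocks of density at least $1/4$ that meet the $i$th run therefore have total length at most $4k_i$. It follows that
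$$\tfrac14\sum k_i^2\le E_1(S)\le E_{1/4}(S)\le16\sum k_i^2,$$
and $m^*(S)\asymp\sum k_i^2\log N$. Runs of length about $s^\alpha$, with $0\le\alpha\le1$, give $m^*(S)\asymp s^{1+\alpha}\log N$.

**The effect of signs.** Let $S$ consist of the degrees $n<6M$ for which $\lfloor n/2\rfloor$ is congruent to $0$ or $1$ modulo $3$. If all coefficients are positive, then $S_+$ has density $2/3$ in both parity classes, and Theorem 3.3 gives $m^*(c)\gtrsim s^2$.

Now let the signs follow the pattern $+,-,0$ along each parity class. Every block satisfies $|I\cap S_\pm|\le(|I|+2)/3$, so a block in which one sign has density at least $2/5$ has length at most 10. Thus $E_{2/5}(c)\le Cs$, and $m^*(c)\lesssim s\log N$ on the same support.

## 6. Concluding remarks

The cost of recovering a univariate Legendre expansion from uniform samples by $\ell_1$ minimization is governed by the local majorities of its support. The cluster energy accounts both for the linear rate of typical expansions and for the quadratic rate in [19].

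Three limitations remain. First, the two sides of (1.2) can be far apart for supports of density very close to $1/2$, such as an interval of multiples of four, and we do not determine the complexity of those supports. Second, our lower bounds stop at $\sqrt N$, because (2.5) needs nearly orthogonal rows. Third, for $d\ge2$ we prove matching explicit bounds only for lower sets and separated boxes, with constants that depend on $d$. We do not know whether $E_\tau(S)\log N$, for some $\tau=\tau(d)>0$, bounds $m^*(S)$ up to a constant for every multivariate support.
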